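# On the Number of Products Needed to Scale a Positive Matrix

Claude

*Autonomous unpublished manuscript*

ABSTRACT

By a theorem of Franklin and Lorenz, Sinkhorn's iteration scales a positive matrix with cross ratios at most $\theta$ to entrywise relative accuracy $\epsilon$ in $O(\theta^{1/2}\log(\theta/\epsilon))$ steps, whatever the size of the matrix. We determine how far the exponent $1/2$ can be lowered by deterministic methods that see the matrix only through matrix-vector products. Only the products are counted, arithmetic is exact, and bounds must hold for all sizes. The best exponent is $1/6$. More precisely, for $\exp(-\sqrt\theta)\le\epsilon\le10^{-8}$ the least number of products is $\theta^{1/6}(\log(1/\epsilon))^{2/3}$, up to a factor polynomial in $\log\theta$.

## 1. INTRODUCTION

Let $A$ be a positive $m\times n$ matrix, and let $p,q$ be positive vectors, each with sum 1. R. Sinkhorn [14] showed that exactly one matrix $\hat B=\operatorname{diag}(\hat u)A\operatorname{diag}(\hat v)$ with $\hat u,\hat v>0$ has row sums $p$ and column sums $q$. J. Franklin and J. Lorenz [8] proved that if

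$$\vartheta(A)=\max_{i,j,k,l}\frac{a_{ij}a_{kl}}{a_{il}a_{kj}}\le\theta ,$$

then Sinkhorn's iteration converges with ratio $\kappa^2$, where $\kappa=(\sqrt\theta-1)/(\sqrt\theta+1)$. By their error bounds, $O(\theta^{1/2}\log(\theta/\epsilon))$ iterations give positive $u,v$ with

$$e^{-\epsilon}\le\frac{\hat b_{ij}}{u_ia_{ij}v_j}\le e^{\epsilon}\qquad\text{for all } i,j. \tag{1.1}$$

We ask how much better any procedure with the same access to $A$ can do. A *method* is given $p,q,\theta,\epsilon$. In each *step* it chooses real vectors $x,y$ and receives $A^Tx$ and $Ay$. Finally it returns positive vectors $u,v$. Its choices are arbitrary deterministic functions of what it has received. Let $N(\theta,\epsilon)$ be the least number of steps in which some method achieves (1.1) for all $m,n,p,q$ and all $A$ with $\vartheta(A)\le\theta$.

Faster iterations have been given by Thibault, Chizat, Dossal, and Papadakis [16], by Lehmann, von Renesse, Sambale, and Uschmajew [12], and by Chen and Xu [5]. Near the solution they replace a spectral gap by its square root, which in the worst case leads to $\theta^{1/4}$. The algorithms of Allen-Zhu, Li, Oliveira, and Wigderson [1] and of Cohen, Mądry, Tsipras, and Vladu [6] that are based on Newton's method read the entries of $A$, so they are not methods in our sense. He [9] has lower bounds for Sinkhorn's iteration and for procedures with bounded updates. We have not found in the literature an exponent below $1/4$, or a lower bound in terms of $\theta$ that covers all methods.

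The closest results concern a different problem. For matrix games, Kornowski and Shamir [11] and Karmarkar, O'Carroll, and Sidford [10] showed that deterministic methods need $\epsilon^{-2/3}$ products and that this many suffice, up to logarithms.

Section 2 proves that $N(\theta,\epsilon)$ is at least of order $\theta^{1/6}(\log(1/\epsilon))^{2/3}$ when $\exp(-\sqrt\theta)\le\epsilon\le10^{-8}$. Section 3 constructs a method that meets this bound up to a power of $\log\theta$. We make no claim about randomized methods, running time, or rounding errors.

## 2. A LOWER BOUND FOR ALL METHODS

We begin with a small matrix in which a disturbance at one end is still felt at the other. We then hide this matrix in a large one, so that each step uncovers only one of its indices. Building a chain in response to the queries is the approach of Nemirovsky [13]; see also [11]. Here the chain cannot be hidden by a rotation, because the matrix must stay positive with bounded cross ratios.

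NOTATION. The vector of ones is $\mathbf 1$. Products, quotients, and inequalities of vectors are componentwise. We put $\operatorname{osc}z=\max z_i-\min z_i$, so that $d(x,y)=\operatorname{osc}\log(x/y)$ is Hilbert's projective metric. If $\vartheta(A)\le\theta$ and $x,y>0$, then by G. Birkhoff [4]

$$d(Ax,Ay)\le\log\theta,\qquad d(Ax,Ay)\le\kappa\,d(x,y), \tag{2.1}$$

and likewise for $A^T$.

LEMMA 1. *Let $K$ be even and $1\le\Lambda\le K$. There is a $K\times K$ matrix $M$ with entries in $[\Lambda^2/(9K^3),\,1]$ and the following properties.*

(a) *If $1\le t<K$ and $X_t=\dots=X_K$, then each of $MX$ and $M^TX$ has equal components in positions $t+1,\dots,K$.*

(b) *If $u,v>0$ and $u(Mv)=v(M^Tu)=\mathbf 1$, then $h=u/v$ satisfies*

$$\log\frac{h_K}{h_{K/2}}\ge\frac{e^{-10\Lambda}}{400}.$$

*Proof.* Put $\lambda=\Lambda/K\le1$ and $\eta=\lambda^2/K$. Both properties survive multiplication of $M$ by a positive constant, so it suffices to find $M$ with entries in $[\eta,9]$. Let $T$ be the symmetric tridiagonal matrix with off-diagonal entries 1 and row sums 4. For $\beta\ge0$ let

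$$M=T+\eta\mathbf 1\mathbf 1^T+\beta e_1\mathbf 1^T,$$

where $e_1$ is the first unit vector. Then (a) holds for every $\beta$.

*A linear recurrence.* The pair $u,v$ in (b) is unique up to $(u,v)\mapsto(cu,v/c)$, which does not change $h_K/h_{K/2}$. Normalize it by

$$\eta\sum u_i+\beta u_1=\eta\sum v_i=:\alpha .$$

It then depends continuously on $\beta$, since the doubly stochastic scaling of a positive matrix is a continuous function of the matrix [15]. The scaling equations give

$$v_i\big((Tu)_i+\alpha\big)=1\quad(i\ge1),\qquad u_i\big((Tv)_i+\alpha\big)=1\quad(i\ge2). \tag{2.2}$$

Put $\psi=\mathbf 1-h$. Subtracting the two equations, we find $\sum_{|j-i|=1}v_iv_j(\psi_j-\psi_i)=\alpha v_i\psi_i$ for $i\ge2$. Summation over $i>t$ yields

$$v_tv_{t+1}(\psi_t-\psi_{t+1})=\alpha\sum_{i>t}v_i\psi_i\qquad(1\le t<K). \tag{2.3}$$

The normalization says that

$$\eta\sum_i v_i\psi_i=\beta u_1\ge0. \tag{2.4}$$

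If $\psi_K$ were negative, (2.3) would make every $\psi_i$ negative, contrary to (2.4). Hence, by (2.3) again, $\psi_1\ge\dots\ge\psi_K\ge0$.

*Choice of $\beta$.* Suppose $\psi_1\le\frac12$, so that $v/2\le u\le v$. Since $T_{ii}\ge2$, the first equation in (2.2) gives $v_i\le1$. Hence $\alpha\le\lambda^2\le1$, and the same equation gives $v_i\ge\frac15$. It follows that $\alpha\ge\lambda^2/5$ and $u_1\ge\frac1{10}$, and (2.4) gives $\beta\le5$.

Thus $\psi_1>\frac12$ at $\beta=6$, whereas $\psi=0$ at $\beta=0$. Fix $\beta$ with $\psi_1=\frac12$. The bounds just found apply, and the entries of $M$ lie in $[\eta,9]$.

*Decay.* With $s_t=\sum_{i>t}\psi_i$, Equation (2.3) implies

$$\tfrac1{25}\lambda^2s_t\le\psi_t-\psi_{t+1}\le25\lambda^2s_t .$$

The right inequality and $s_t=s_{t+1}+\psi_{t+1}$ give

$$\psi_t+5\lambda s_t\le(1+5\lambda)^2(\psi_{t+1}+5\lambda s_{t+1}).$$

Therefore $\psi_K\ge\frac12e^{-10\Lambda}$. The left inequality and $s_t\ge(K-t)\psi_K$ give

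$$\psi_{K/2}-\psi_K\ge\frac{\lambda^2K^2}{200}\,\psi_K\ge\frac{e^{-10\Lambda}}{400}.$$

Since $h_{K/2}\le h_K\le1$, we have $\log(h_K/h_{K/2})\ge h_K-h_{K/2}$. This proves (b). ∎

THEOREM 1. *Assume $\exp(-\sqrt\theta)\le\epsilon\le10^{-8}$, $m=n\ge\theta^3/\epsilon$, and $p=q=\mathbf 1/n$. A method that achieves (1.1) for all matrices with entries in $[\theta^{-1/2},1]$ takes at least*

$$\frac1{30}\,\theta^{1/6}\Big(\log\frac1\epsilon\Big)^{2/3}-5$$

*steps on one of them. All these matrices satisfy $\vartheta(A)\le\theta$.*

*Proof.* Put $\Lambda=\frac1{18}\log(1/\epsilon)\ge1$ and $K_0=(\Lambda^2\sqrt\theta/9)^{1/3}$. The asserted bound is at most $K_0/2-5$, so we may assume $K_0\ge10$. Let $K$ be the largest even integer not exceeding $K_0$. From $\sqrt\theta\ge18\Lambda$ we get $K_0^3\ge2\Lambda^3$, hence $K\ge\frac45K_0\ge\Lambda$. We also have $6K^3\le\theta^{3/2}$. Lemma 1 provides a matrix $M$ with entries in $[\theta^{-1/2},1]$.

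We show that every method with $N=K/2-2$ steps fails on a matrix

$$A=\sum_{s,t=1}^KM_{st}\,\varphi_s\varphi_t^T,\qquad\varphi_s\ge0,\quad\sum_s\varphi_s=\mathbf 1. \tag{2.5}$$

The entries of such a matrix are averages of entries of $M$. In this proof we write $(x,y)=(K/n)\,x^Ty$.

*Construction.* We keep a list of vectors in $\mathbf R^n$, which at first contains only $\mathbf 1$. When $\varphi_1,\dots,\varphi_{s-1}$ have been chosen, put $\rho_s=\mathbf 1-\sum_{t<s}\varphi_t$. We take for $\varphi_s$ a vertex of the polytope

$$0\le\varphi\le\rho_s,\qquad(\varphi,x)=\frac{(\rho_s,x)}{K-s+1}\quad\text{for all }x\text{ now on the list}.$$

The polytope contains $\rho_s/(K-s+1)$, so it is not empty. If $x$ enters the list before $\varphi_s$ is chosen, induction gives

$$(\varphi_s,x)=\dots=(\varphi_K,x)=\frac{(\rho_s,x)}{K-s+1}. \tag{2.6}$$

In particular $(\varphi_s,\mathbf 1)=1$ for all $s$, and $\varphi_K=\rho_K$.

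First choose $\varphi_1$. At step $t$, add the two vectors $x,y$ of the method to the list, and choose $\varphi_{t+1}$. By (2.6), all the numbers $Y_s=\varphi_s^Ty$ are now determined, and they are equal for $s\ge t+1$. By Lemma 1(a),

$$Ay=\sum_{s\le t+1}(MY)_s\,\varphi_s+(MY)_{t+2}\,\rho_{t+2},$$

whatever the later choices may be. The same argument determines $A^Tx$. We give these answers to the method.

After step $N$, add the two output vectors to the list, and choose $\varphi_{K/2},\dots,\varphi_K$. This defines $A$, and all the answers were correct for $A$.

The list never holds more than $K$ vectors. A vertex therefore has at most $K$ components strictly between their bounds, as in the rounding argument of Beck and Fiala [2]. So, apart from at most $K^2$ exceptional indices $i$, one of the numbers $\varphi_s(i)$ equals 1 and the others vanish.

*The exact scaling of $A$.* Normalize $\hat u,\hat v$ so that the scaled matrix has row and column sums $n/K$. Put $U_s=(\varphi_s,\hat u)$ and $V_s=(\varphi_s,\hat v)$. By (2.5), $1/\hat u_i=\sum_t\varphi_t(i)(MV)_t$. Hence

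$$U_s(MV)_s=\frac Kn\sum_i\varphi_s(i)\,\frac{(MV)_s}{\sum_t\varphi_t(i)(MV)_t}.$$

The last quotient is 1 if $\varphi_s(i)=1$, and it always lies in $(0,\sqrt\theta\,]$. Thus

$$|U_s(MV)_s-1|\le\zeta:=K^3\sqrt\theta/n\le\tfrac12,$$

which implies $d(U,\mathbf 1/MV)\le3\zeta$. In the same way $d(V,\mathbf 1/M^TU)\le3\zeta$. With $u,v$ as in Lemma 1(b), Birkhoff's inequality gives

$$d(U,u)\le3\zeta+\kappa\,d(V,v),\qquad d(V,v)\le3\zeta+\kappa\,d(U,u).$$

Both distances are therefore at most $3\zeta/(1-\kappa)\le3\sqrt\theta\,\zeta\le\epsilon/2$.

*Conclusion.* Suppose the output satisfies (1.1). Its two vectors are then within projective distance $2\epsilon$ of $\hat u$ and $\hat v$. By (2.6), each has the same inner product with $\varphi_{K/2}$ as with $\varphi_K$. Hence $|\log(U_K/U_{K/2})|\le2\epsilon$ and $|\log(V_K/V_{K/2})|\le2\epsilon$. Consequently

$$\frac{e^{-10\Lambda}}{400}\le\log\frac{h_K}{h_{K/2}}\le5\epsilon=5e^{-18\Lambda}.$$

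This says $e^{8\Lambda}\le2000$, which is false for $\Lambda\ge1$. ∎

## 3. A METHOD WITH EXPONENT 1/6

### *The Linearized Problem*

From now on $\theta\ge16$ and $\ell=\log_2\theta$. Let $B$ be a scaling of $A$ with column sums $q$, and let $r$ be its vector of row sums.

NOTATION. For $x,y\in\mathbf R^m$ put $\langle x,y\rangle=\sum r_ix_iy_i$ and $[x]=\sum r_ix_i$. Orthogonality refers to this inner product. Define

$$P_{ik}=\sum_j\frac{b_{ij}b_{kj}}{r_ir_kq_j},\qquad(Px)_i=\sum_kP_{ik}r_kx_k,\qquad\omega_i=\sqrt{P_{ii}} .$$

The operator $P$ is self-adjoint and positive semidefinite, and $P\mathbf 1=\mathbf 1$. A product with $P$ costs two steps. The vector $\omega$ is not available to a method. We also put

$$E(z)=\langle z,z-Pz\rangle=\tfrac12\sum_{i,k}r_ir_kP_{ik}(z_i-z_k)^2 .$$

LEMMA 2. *We have $P_{ik}\ge\omega_i\omega_k/\sqrt\theta$ and $[\omega]\le\theta^{1/4}$. Moreover,*

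$$[\omega]\,[\omega z^2]\le\sqrt\theta\,E(z)\qquad\text{if }\langle\omega,z\rangle=0. \tag{3.1}$$

*If $y_0,y_1,\dots$ are orthonormal for the form $\langle x,Py\rangle$, then*

$$\sum_s(Py_s)^2\le\omega^2 . \tag{3.2}$$

*In particular, $\omega\ge\mathbf 1$.*

*Proof.* Scaling preserves cross ratios, so $b_{ij}^2b_{kl}^2\le\theta\,b_{ij}b_{kj}b_{il}b_{kl}$. Dividing by $r_i^2r_k^2q_jq_l$ and summing over $j,l$, we obtain $P_{ii}P_{kk}\le\theta P_{ik}^2$. Inserting this in $\sum r_ir_kP_{ik}=1$ bounds $[\omega]$, and inserting it in $E(z)$ gives (3.1).

The vector $x=e_i/r_i$ satisfies $\langle x,Py\rangle=(Py)_i$ and $\langle x,Px\rangle=\omega_i^2$. So (3.2) is Bessel's inequality. The choice $y_0=\mathbf 1$ gives the last assertion. ∎

### *Two Test Vectors*

The method will produce residuals $g_1,g_2,\dots$ whose squares obey (3.2). We need a bound for their sum. It turns out to be enough that each $g_s$ be orthogonal to $\mathbf 1$ and to two vectors computed from its predecessors.

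Fix a vector $\sigma\ge\mathbf 1$ and a number $0<\delta\le1$, and put $\tau=32\sqrt{\ell\delta}$. Start with $\chi_0=\beta_0=\mathbf 1$ and $H_0=0$. Given $g_s$, define

$$\alpha_s=g_s/\beta_{s-1},\qquad h_s=\chi_{s-1}P\alpha_s,\qquad H_s=H_{s-1}+h_s .$$

Let $\chi_s$ be the indicator vector of the indices at which

$$\chi_{s-1}=1,\qquad|H_s|\le\tau\sigma,\qquad\sum_{t\le s}h_t^2\le\tau^2\sigma^2,$$

and let $\beta_s=P\chi_s$. The recursion can be continued as long as $\chi_s\ne0$, since then $\beta_s>0$. The test vectors are

$$x_s=\sum_{t<s}\alpha_t,\qquad x_s'=\frac{P(\chi_{s-1}H_{s-1}/\sigma)}{\beta_{s-1}} . \tag{3.3}$$

They do not depend on $g_s$. One may think of $g_s$ as a signed mass that is sent along $P$ to the indices marked by $\chi_{s-1}$. An index loses its mark when it has received too much.

LEMMA 3. *Let $g_s$ be orthogonal to $\mathbf 1,x_s,x_s'$ for $s=1,\dots,\nu$. Assume that $\sigma'=(\sigma^2+\sum_{s\le\nu}g_s^2)^{1/2}$ satisfies*

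$$\sigma'\le\omega,\qquad[\sigma']\le(1+\delta)[\sigma].$$

*Then $\chi_\nu\ne0$, and for every $z$*

$$\sum_{s=1}^\nu\langle g_s,z\rangle\le40\sqrt{\ell\delta}\;\theta^{1/4}\sqrt{E(z)} . \tag{3.4}$$

NOTE. The use of orthogonality in place of the martingale property follows the pathwise inequalities of Beiglböck and Siorpaes [3]. Componentwise weights of the form $\sigma'$ appear in the work of Duchi, Hazan, and Singer [7].

*Proof.* Put $W=[\sigma]\ge1$ and $S=(\sum g_s^2)^{1/2}$. Since $S^2\le2\sigma'(\sigma'-\sigma)$, we have

$$[S^2/\omega]\le[S^2/\sigma']\le2\delta W,\qquad[S]\le[S^2/\sigma']^{1/2}[\sigma']^{1/2}\le2\sqrt\delta\,W. \tag{3.5}$$

*Half the weight stays marked.* We claim that $[\chi_s\sigma]\ge W/2$ for $s\le\nu$. Whenever this holds, Lemma 2 gives

$$\mathbf 1\ge\beta_s\ge\frac{W}{2\sqrt\theta}\,\omega\ge\frac{\mathbf 1}{2\sqrt\theta}. \tag{3.6}$$

The claim is true for $s=0$, and the hypotheses pass to initial segments of the sequence. By induction we may therefore assume it for $s<\nu$.

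Let $Q=(\sum_{s\le\nu}h_s^2)^{1/2}$. Minkowski's inequality gives

$$[Q]\le\sum_ir_i\sum_kr_kP_{ik}\Big(\sum_s\chi_{s-1}(k)\,\alpha_s(i)^2\Big)^{1/2}.$$

Fix $i$. The numbers $\beta_{s-1}(i)$ are nonincreasing. By (3.6), we can split $1,\dots,\nu$ into at most $2+\frac12\log_2\theta\le\ell$ intervals, on each of which they vary by a factor of at most 2. For such an interval $I$ with first element $t$,

$$\sum_kr_kP_{ik}\Big(\sum_{s\in I}\chi_{s-1}(k)\alpha_s(i)^2\Big)^{1/2}\le\beta_{t-1}(i)\Big(\sum_{s\in I}\alpha_s(i)^2\Big)^{1/2}\le2\Big(\sum_{s\in I}g_s(i)^2\Big)^{1/2}.$$

Summing over the intervals and using (3.5), we get

$$[Q]\le2\sqrt\ell\,[S]\le\tau W/8. \tag{3.7}$$

Now let $D=2\sum_sH_{s-1}h_s=H_\nu^2-Q^2$. Because $\langle h_s,H_{s-1}/\sigma\rangle=\langle g_s,x_s'\rangle=0$, we have $[D/\sigma]=0$. With $R=\tau\sigma$, we show that at each index

$$D\ge R^2(1-\chi_\nu)-4RQ. \tag{3.8}$$

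Observe that $h_s$ vanishes at an index after the step at which it loses its mark. If $Q\le R$, then $Q^2\le RQ$, and $\chi_\nu=0$ forces $|H_\nu|>R$; this gives (3.8). If $Q>R$, the mark was lost at some step $t$, and

$$D=H_{t-1}^2-\sum_{s<t}h_s^2+2H_{t-1}h_t\ge-R^2-2RQ\ge R^2-4RQ.$$

Divide (3.8) by $\sigma$ and take the mean. By (3.7),

$$[(\mathbf 1-\chi_\nu)\sigma]\le4[Q]/\tau\le W/2 .$$

This proves the claim, and so (3.6) holds for all $s\le\nu$.

*The estimate.* Adding a constant to $z$ changes neither side of (3.4), so assume $\langle\omega,z\rangle=0$. Write $Z=\theta^{1/4}\sqrt{E(z)}$. From $g_s=\alpha_sP\chi_s+g_s(\mathbf 1-\beta_s/\beta_{s-1})$ we obtain

$$\sum_s\langle g_s,z\rangle=\sum_{i,k}r_ir_kP_{ik}X_{ik}(z_i-z_k)+\Big\langle\sum_s\chi_sh_s,\,z\Big\rangle+\Big\langle\sum_sg_s\Big(\mathbf 1-\frac{\beta_s}{\beta_{s-1}}\Big),z\Big\rangle, \tag{3.9}$$

where $X_{ik}=\sum_s\alpha_s(i)\chi_s(k)$.

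For the first term, use the norm $\|X\|^2=\sum r_ir_kP_{ik}X_{ik}^2$, and put $X'_{ik}=\sum_s\alpha_s(i)\chi_{s-1}(k)$. The marked sets are nested, so

$$\|X'\|^2=\sum_s[\alpha_s^2\beta_{s-1}]+2\sum_s\langle g_s,x_s\rangle,\qquad\|X'-X\|^2=\sum_s[\alpha_s^2(\beta_{s-1}-\beta_s)].$$

Both are at most $\sum_s[g_s^2/\beta_{s-1}]$, which by (3.5) and (3.6) is at most $4\delta\sqrt\theta$. The first term of (3.9) is therefore at most $\|X\|\sqrt{2E(z)}\le4\sqrt{2\delta}\,Z$.

At each index, $\sum_s\chi_sh_s$ equals $H_t$ for the last $t$ at which the index is marked. Its absolute value is thus at most $\tau\sigma\le\tau\omega$. By (3.1), the second term is at most $\tau[\omega|z|]\le\tau Z$.

Finally, at each index

$$\sum_s(1-\beta_s/\beta_{s-1})^2\le\sum_s\log(\beta_{s-1}/\beta_s)\le\log(2\sqrt\theta)\le\ell.$$

By (3.1), (3.5), and $W\le[\omega]$, the third term is at most

$$\sqrt\ell\,[S|z|]\le\sqrt\ell\,[S^2/\omega]^{1/2}[\omega z^2]^{1/2}\le\sqrt{2\ell\delta}\,Z .$$

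Since $4\sqrt2+32+\sqrt2<40$, the lemma follows. ∎

### *Minimizing a Quadratic*

In the next proof, a round either reduces the error or uses up part of the bound (3.2). An alternative of this kind, with the Frobenius norm as the budget, is used in [10].

LEMMA 4. *Let $c\in\mathbf R^m$, a compact convex set $\mathcal Z$ containing $0$, and an integer $J\ge\ell$ be given. Let $F^*$ be the minimum of $F(z)=\frac12E(z)+\langle c,z\rangle$ on $\mathcal Z$. With at most*

$$12J+288\,\theta^{1/6}(\ell J)^{2/3}$$

*products with $P$, one can find $z\in\mathcal Z$ with $F(z)\le(1-2^{-J})F^*$.*

*Proof.* Put $\delta=\ell/J$ and $\nu=\lceil24(\ell\delta)^{1/3}\theta^{1/6}\rceil$. We keep a growing subspace $\mathcal V$ on which $P$ is known, a current point in $\mathcal Z\cap\mathcal V$, and a vector $\sigma$. At the start these are $\operatorname{span}(\mathbf 1)$, $0$, and $\mathbf 1$.

*The procedure.* We perform $2J$ rounds. Each round calls the current point $z_0$ and restarts the recursion of Lemma 3. For $s=1,\dots,\nu$ it does the following.

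(1) Add the vectors (3.3) to $\mathcal V$.

(2) Find a minimizer $(z_s,w_s)\in\mathcal Z\times\mathcal V$ of

$$F(z)+\tfrac12\langle z-w,P(z-w)\rangle=\tfrac12\langle z,z\rangle+\langle c-Pw,z\rangle+\tfrac12\langle w,Pw\rangle. \tag{3.10}$$

The right side involves $P$ only on $\mathcal V$. A minimizer exists, since the minimum over $w$ is attained and is continuous in $z$.

(3) Put $y_s=z_s-w_s$ and add it to $\mathcal V$. Make $z_s$ the current point, and let $\lambda_s=\langle y_s,Py_s\rangle^{1/2}$. If $\lambda_s=0$, stop altogether. Otherwise put $g_s=Py_s/\lambda_s$.

(4) Put $\sigma'=(\sigma^2+\sum_{t\le s}g_t^2)^{1/2}$. If $[\sigma']>(1+\delta)[\sigma]$, *abandon* the round.

When a round ends, abandoned or not, $\sigma$ is replaced by $\sigma'$. Each value of $s$ needs at most six products, namely with $\chi_{s-1}H_{s-1}/\sigma$, $x_s$, $x_s'$, $y_s$, $\alpha_s$, and $\chi_s$. This gives the stated count.

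*Consequences of minimality.* Minimality in $w$ makes $Py_s$ orthogonal to the space $\mathcal V$ used in (2). So $g_s$ is orthogonal to $\mathbf 1,x_s,x_s'$. Moreover, $\mathbf 1$ and the vectors $y_s/\lambda_s$ of all rounds are orthonormal for $\langle x,Py\rangle$, and (3.2) gives $\sigma'\le\omega$. Thus Lemma 3 applies until the round is abandoned, and the procedure is well defined.

The pair $(z_{s-1},z_{s-1})$ competes in (3.10), so

$$F(z_s)+\tfrac12\lambda_s^2\le F(z_{s-1}). \tag{3.11}$$

Let $z^*$ minimize $F$ on $\mathcal Z$. Minimality in $z$ and convexity of $F$ give $\langle Py_s,z^*-z_s\rangle\ge F(z_s)-F^*$. Since $w_s,z_0\in\mathcal V$, we also have $\langle Py_s,z_s-z_0\rangle=\lambda_s^2$. Hence

$$\langle Py_s,z^*-z_0\rangle\ge F(z_s)-F^*. \tag{3.12}$$

If $\lambda_s=0$, then $Py_s=0$, and $z_s$ is an exact minimizer.

*A round that is not abandoned halves the error.* Let $G=F(z_0)-F^*$, and suppose $F(z_\nu)-F^*>G/2$. By (3.11), $\sum\lambda_s^2\le G$, so $\sum1/\lambda_s\ge\nu^{3/2}/\sqrt G$. Now (3.12) gives

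$$\sum_s\langle g_s,z^*-z_0\rangle\ge\tfrac12\nu^{3/2}\sqrt G .$$

The minimality of $z^*$ implies $E(z^*-z_0)\le2G$. So (3.4) yields $\nu^{3/2}\le80\sqrt{2\ell\delta}\,\theta^{1/4}$. This contradicts the choice of $\nu$, because $24^{3/2}>80\sqrt2$.

An abandoned round does not increase $F$, and it multiplies $[\sigma]$ by more than $1+\delta\ge2^\delta$. Since $1\le[\sigma]\le[\omega]\le\theta^{1/4}$, at most $\ell/(4\delta)<J$ rounds are abandoned. The initial error $-F^*$ is therefore halved at least $J$ times. ∎

### *Main Result*

We pass to the nonlinear problem by the box-constrained Newton scheme of [1] and [6], using balls of Hilbert's metric as boxes. For $f\in\mathbf R^m$ put

$$v(f)=\frac{q}{A^Te^f},\qquad B(f)=\operatorname{diag}(e^f)\,A\operatorname{diag}(v(f)),\qquad\Psi(f)=\sum_jq_j\log(A^Te^f)_j-p^Tf .$$

The function $\Psi$ is convex and is unchanged when a constant is added to $f$. If $r$ and $E$ are formed from $B(f)$, its gradient is $r-p$ and its second derivative in the direction $z$ is $E(z)$. It is minimized by $\hat f=\log\hat u$. Let $G(f)=\Psi(f)-\Psi(\hat f)$.

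The number $E(z)$ is the $q$-average over $j$ of the variance of $z$ under the probabilities $b_{ij}/q_j$. If $\operatorname{osc}z\le\rho$, these probabilities change by factors between $e^{-\rho}$ and $e^\rho$ on the segment from $f$ to $f+z$. So do the variances, each being the least mean square deviation from a constant. Hence

$$\tfrac12e^{-\rho}E(z)\le\Psi(f+z)-\Psi(f)-(r-p)^Tz\le\tfrac12e^{\rho}E(z). \tag{3.13}$$

LEMMA 5. *Let $f'=\log(p/Av(f))$ be the result of one Sinkhorn iteration. Then $G(f')\le G(f)$ and $\operatorname{osc}(f'-\hat f)\le\log\theta$. If $\operatorname{osc}(f-\hat f)\le2\log\theta$, then also*

$$\operatorname{osc}(f'-\hat f)\le\theta^5\sqrt{G(f)} .$$

*Proof.* Up to a constant, $\Psi(f)$ is the minimum over $v>0$ of $(e^f)^TAv-p^Tf-q^T\log v$. The iteration minimizes this expression first in $v$ and then in $f$, so $G(f')\le G(f)$. Next, $\operatorname{osc}(f'-\hat f)=d(Av(f),A\hat v)$, which is at most $\log\theta$ by (2.1).

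For the last assertion, shift $f$ so that $z=f-\hat f$ has $p^Tz=0$. Then $|z_i|\le2\log\theta$. Inequality (3.13) at $\hat f$, with $P_{ik}\ge\theta^{-1/2}$, gives

$$G(f)\ge\tfrac12\theta^{-5/2}\sum p_iz_i^2 .$$

Summing $\hat b_{ij}\hat b_{kl}\le\theta\,\hat b_{il}\hat b_{kj}$ over $k,l$ shows that $\hat b_{ij}\le\theta p_iq_j$. The numbers $t_j=\hat v_j/v_j(f)=\sum_i\hat b_{ij}e^{z_i}/q_j$ therefore satisfy

$$-\theta\sum p_i|z_i|\le\log t_j\le t_j-1\le\theta^3\sum p_i|z_i|,$$

where the first inequality uses Jensen's. Thus

$$d(Av(f),A\hat v)\le d(v(f),\hat v)\le2\sqrt2\,\theta^{17/4}\sqrt{G(f)}\le\theta^5\sqrt{G(f)}. \qquad∎$$

THEOREM 2. *There is an absolute constant $C$ such that, for $\theta\ge16$ and $0<\epsilon\le\frac12$,*

$$N(\theta,\epsilon)\le C\Big\{\theta^{1/6}(\log\theta)^{10/3}+\theta^{1/6}\Big(\log\theta\,\log\frac1\epsilon\Big)^{2/3}+\log\frac1\epsilon\Big\}.$$

*Proof.* Let $0<\rho\le1$ and $0<t\le1$, and let $J\ge\ell$ be an integer. Suppose $f$ satisfies

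$$\operatorname{osc}(f-\hat f)\le\min\{\log\theta,\ \rho/t\}.$$

Apply Lemma 4 to $B(f)$ with

$$F(z)=\tfrac12E(z)+e^{-\rho}(r-p)^Tz,\qquad\mathcal Z=\{z:\operatorname{osc}z\le\rho,\ z_1=0\}.$$

After a constant shift, $z'=t(\hat f-f)$ lies in $\mathcal Z$. By (3.13) and convexity,

$$e^\rho F(e^{-2\rho}z')\le e^{-2\rho}\big(\Psi(f+z')-\Psi(f)\big)\le-e^{-2\rho}\,t\,G(f).$$

Also $\Psi(f+z)-\Psi(f)\le e^\rho F(z)$ on $\mathcal Z$. So the vector $z$ of Lemma 4 satisfies

$$G(f+z)\le\big(1-(1-2^{-J})e^{-2\rho}t\big)\,G(f). \tag{3.14}$$

A *cycle* consists of finding $z$ and replacing $f$ by $(f+z)'$. Since $\operatorname{osc}(f+z-\hat f)\le2\log\theta$, all of Lemma 5 applies. A cycle costs $O(J+\theta^{1/6}(\ell J)^{2/3})$ steps.

*First stage.* Start with one Sinkhorn iteration from $0$. Then $\operatorname{osc}(f-\hat f)\le\log\theta$ and $G(f)\le(r-p)^T(f-\hat f)\le\log\theta$. Run cycles with $\rho=1$, $t=1/\ell$, and $J=\lceil\ell\rceil$. The factor in (3.14) is at most $1-1/(15\ell)$. After $O(\ell^2)$ cycles, hence $O(\theta^{1/6}\ell^{10/3})$ steps, Lemma 5 gives

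$$\theta^5\sqrt{G(f)}\le\rho,\qquad\operatorname{osc}(f-\hat f)\le\rho \tag{3.15}$$

with $\rho=1/(3\theta)$.

*Second stage.* As long as $\rho>\epsilon$, run a cycle with this $\rho$, with $t=1$, and with $J=\lceil\log_2(1/\rho)\rceil$. The factor in (3.14) is at most $3\rho$. By Lemma 5, (3.15) then holds with a new number $\rho'$ given by $3\rho'=(3\rho)^{3/2}$.

The numbers $\log(1/3\rho)$ grow geometrically, and in every cycle performed they are less than $\log(1/\epsilon)$. The second stage thus costs $O(\log(1/\epsilon)+\theta^{1/6}(\ell\log(1/\epsilon))^{2/3})$ steps.

At the end, $z=f-\hat f$ has $\operatorname{osc}z\le\epsilon$. The quotient $B(f)_{ij}/\hat b_{ij}$ is $e^{z_i}$ divided by an average of the numbers $e^{z_k}$. Hence $u=e^f$ and $v=v(f)$ satisfy (1.1). ∎

### *Consequences*

Put $L=\log(1/\epsilon)$. If $L\le\sqrt\theta$, then $L\le\theta^{1/6}L^{2/3}$. For $\exp(-\sqrt\theta)\le\epsilon\le10^{-8}$, the two theorems therefore give

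$$\tfrac1{30}\,\theta^{1/6}L^{2/3}-5\ \le\ N(\theta,\epsilon)\ \le\ C'\,\theta^{1/6}(\log\theta)^{2/3}\big(L+\log^4\theta\big)^{2/3}$$

with an absolute constant $C'$. In particular, for each fixed $\epsilon\le10^{-8}$,

$$\lim_{\theta\to\infty}\frac{\log N(\theta,\epsilon)}{\log\theta}=\frac16 .$$

We do not know whether the powers of $\log\theta$ can be removed.

EXAMPLE 1. In entropic optimal transport one scales $a_{ij}=\exp(-c_{ij}/t)$, where $0\le c_{ij}\le1$ and $t>0$. These are exactly the matrices with entries in $[\theta^{-1/2},1]$ for $\theta=e^{2/t}$. Fix $\epsilon\le10^{-8}$ and let $t\to0$. The estimate of [8] is $\exp((1+o(1))/t)$ steps. In the worst case over all costs and sizes, the best method takes $\exp((1+o(1))/(3t))$ steps.

EXAMPLE 2. Consider scaling a three-dimensional matrix to uniform one-dimensional marginals, where a step returns all three marginals of a chosen scaling. If $x_{ijk}=a_{ij}$, the marginals of $(x_{ijk}u_iv_jw_k)$ can be computed from $Av$ and $A^Tu$. Each layer of the exact scaling is the same known multiple of $\hat B$. So the lower bound of Theorem 1 holds, under the same assumptions, for entrywise accurate scaling in three dimensions, and likewise in every higher dimension.

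## REFERENCES

1. Z. Allen-Zhu, Y. Li, R. Oliveira, and A. Wigderson, Much faster algorithms for matrix scaling, in *Proc. 58th IEEE Symposium on Foundations of Computer Science*, 2017.
2. J. Beck and T. Fiala, "Integer-making" theorems, *Discrete Appl. Math.* 3:1–8 (1981).
3. M. Beiglböck and P. Siorpaes, Pathwise versions of the Burkholder–Davis–Gundy inequality, *Bernoulli* 21:360–373 (2015).
4. G. Birkhoff, Extensions of Jentzsch's theorem, *Trans. Amer. Math. Soc.* 85:219–227 (1957).
5. L. Chen and Z. Xu, Accelerating Sinkhorn for entropy-regularized optimal transport, arXiv:2605.30267 (2026).
6. M. B. Cohen, A. Mądry, D. Tsipras, and A. Vladu, Matrix scaling and balancing via box constrained Newton's method and interior point methods, in *Proc. 58th IEEE Symposium on Foundations of Computer Science*, 2017.
7. J. Duchi, E. Hazan, and Y. Singer, Adaptive subgradient methods for online learning and stochastic optimization, *J. Mach. Learn. Res.* 12:2121–2159 (2011).
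8. J. Franklin and J. Lorenz, On the scaling of multidimensional matrices, *Linear Algebra Appl.* 114/115:717–735 (1989).
9. K. He, Global Sinkhorn convergence and spectral stability of matrix scaling, arXiv:2611.08963 (2026).
10. I. Karmarkar, L. O'Carroll, and A. Sidford, Solving matrix games with near-optimal matvec complexity, arXiv:2601.02347 (2026).
11. G. Kornowski and O. Shamir, The oracle complexity of simplex-based matrix games, arXiv:2412.06990 (2024).
12. T. Lehmann, M.-K. von Renesse, A. Sambale, and A. Uschmajew, A note on overrelaxation in the Sinkhorn algorithm, *Optim. Lett.* 16:2209–2220 (2022).
13. A. S. Nemirovsky, Information-based complexity of linear operator equations, *J. Complexity* 8:153–175 (1992).
14. R. Sinkhorn, Diagonal equivalence to matrices with prescribed row and column sums, *Amer. Math. Monthly* 74:402–405 (1967).
15. R. Sinkhorn, Continuous dependence on $A$ in the $D_1AD_2$ theorems, *Proc. Amer. Math. Soc.* 32:395–398 (1972).
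16. A. Thibault, L. Chizat, C. Dossal, and N. Papadakis, Overrelaxed Sinkhorn–Knopp algorithm for regularized optimal transport, *Algorithms* 14(5):143 (2021).
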